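# The price of deferring planned maintenance under scheduled and unscheduled opportunities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fully observed component passes through $N$ operational states with exponential sojourn times and then fails. It can receive imperfect preventive maintenance at periodic scheduled opportunities and at Poisson unscheduled opportunities. An unused opportunity costs nothing. Drent, Kapodistria and Resing asked what happens if every renewal defers the next scheduled opportunity to a full period later. For $N=2$ they reported both savings and very large losses.

We compare the optimal long-run costs with and without deferral. For $N=2$, deferral never saves anything, and its worst-case cost ratio lies between $1.099$ and $7/6$. For $N=3$ it can be strictly beneficial. For large $N$ the worst-case ratio is $(1/4+o(1))N$. This growth is caused by the unscheduled opportunities: without them, the worst-case ratio over all $N$ is exactly $2$.

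## 1 Introduction

Wind turbines and similar assets are serviced according to a calendar. They are also renewed between calendar dates, either because they fail or because a crew happens to be nearby. After such a renewal the planner can keep the calendar, or can restart it so that the next planned visit is a full period away. Drent, Kapodistria and Resing (2019) call the second option *deferring planned maintenance*. It looks sensible, since a new component seems unlikely to need an early visit. Three questions arise.

1. Can deferral reduce the optimal cost?
2. By how much can it increase the optimal cost?
3. How do the answers depend on the number of degradation states and on the supply of unscheduled opportunities?

**Main contributions.** We call the optimal cost with deferral, divided by the optimal cost without it, the *price of deferral*. All results concern the model of Section 3, in which degradation is sequential and Markovian and unused opportunities are free.

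(1) In the two-state model of Drent et al., the price always lies in $[1,7/6]$ and can exceed $1.099$. We determine exactly when it equals $1$. This corrects their conclusion that deferral can work in either direction. With three operational states, the price can fall below $1$.

(2) With $N$ operational states, the price is at most $N/4+4\sqrt N+9$ for all parameter values. We construct instances with price at least $(1/4-o(1))N$, so the constant $1/4$ is sharp.

(3) Let $x$ be the mean number of unscheduled opportunities per period, multiplied by the success probability of a repair. The worst price over all $N$ lies in $[x-1,x+3]$, and equals $2$ when $x=0$.

**Outline of this paper.** Section 2 discusses earlier work and Section 3 defines the model. Section 4 treats two and three states, and Section 5 treats any number. Section 6 revisits the numerical examples of Drent et al., and Section 7 concludes. The longer proofs are in the appendices.

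## 2 Literature review

The two-state model belongs to the delay time framework of Christer and Waller (1984). Dekker and Dijkstra (1992) study age replacement at Poisson opportunities. Zhu et al. (2017) and Poppe et al. (2018) study threshold policies that combine condition monitoring with planned and unplanned stops. See de Jonge and Scarf (2020) for a survey.

The closest work is that of Kalosi et al. (2016) and Drent et al. (2019). For two operational states and a fixed calendar, they show that the optimal policy is a control limit in the time to the next scheduled opportunity. Drent et al. also introduce deferral. They give a renewal-reward expression for its cost under a given control limit and evaluate three examples. Our equation (5) is their differential equation for the difference of the two value functions, and the monotonicity of that difference appears in their Appendix C.

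Deferral is related to the classical comparison of age replacement, which restarts the clock, with block replacement, which does not. Barlow and Proschan (1964) proved that block replacement has stochastically fewer failures when the failure rate is increasing. This gives the sign of our comparison in the limiting case of free, perfect preventive maintenance without unscheduled opportunities. Berg and Epstein (1978) compare the costs of the two classical policies.

Here maintenance is costly, imperfect and condition based, and the policy is optimized separately for each calendar rule. We know of no earlier bounds on the price of deferral in this setting. The martingale verification argument that we use is standard.

## 3 Model description

The operational states are $N,N-1,\dots,1$, where $N$ is as good as new. The component moves from $i$ to $i-1$ at rate $\mu_i>0$. On reaching state $0$ it fails and is replaced at once, at cost $c>0$. Let $L_i$ be the time to failure from state $i$ without maintenance.

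Preventive maintenance (PM) may be attempted once at each scheduled opportunity (SO), at cost $s>0$, and once at each unscheduled opportunity (USO), at cost $u>0$. The USOs form a Poisson process of rate $\lambda\ge0$, independent of the degradation. An attempt restores state $N$ with probability $p\in(0,1]$ and changes nothing with probability $q=1-p$. Declining an opportunity is free. We write $\Lambda=\lambda p$ and $\bar u=u/p$.

A *renewal* is a failure replacement or a successful PM. The *clock* $t\in[0,\tau]$ is the time to the next SO, and it returns to $\tau$ after each SO. Under the *fixed calendar*, renewals do not affect the clock. Under *deferral*, each renewal sets it to $\tau$. For $N=2$ these are the two models of Drent et al., with $(c,s,u)=(c_{\rm cm},c^{\rm so}_{\rm pm},c^{\rm uso}_{\rm pm})$.

Policies may be randomized and may use the whole observed past. The cost of a policy is the upper limit of its expected cost per unit time. Let $g$ be the optimal cost under the fixed calendar, and $\gamma$ the optimal cost under deferral. We have $g>0$, since the failure probability in each period is bounded away from zero. Define

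$$\rho_N=\sup \gamma/g,$$

where the supremum is over all instances with $N$ operational states. The ratio does not depend on the unit of time.

## 4 Deferral with few states

### 4.1 Optimality equations

**Lemma 1.** *Let $F_1,\dots,F_N\in C^1[0,\tau]$ and $\eta\in\mathbb R$. Put $R(t)=F_N(t)$ for the fixed calendar and $R(t)=F_N(\tau)$ for deferral, and let $F_0=c+R$. Suppose that, for $1\le i\le N$,*

$$\begin{aligned}F_i'&=\mu_i(F_{i-1}-F_i)+\lambda\min\{0,u+p(R-F_i)\}-\eta,\\ F_i(0)&=\min\{F_i(\tau),\,s+pF_N(\tau)+qF_i(\tau)\}.\end{aligned}\tag{1}$$

*Then $\eta$ is the optimal cost under the corresponding calendar rule.*

*Proof.* Let $X_y$ and $t_y$ be the state and the clock at time $y$, and put

$$Z_y=\text{cost in }(0,y]+F_{X_y}(t_y)-\eta y.\tag{2}$$

Under any policy, the first equation makes the drift of $Z$ nonnegative between SOs. The second makes its expected increment at an SO nonnegative. Both vanish under the minimizing actions. Take expectations, divide by $y$, and use that $F$ is bounded. ∎

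Write $J(x)=\min\{x,s+qx\}$.

**Lemma 2.** *There are functions $W_1,\dots,W_N$ with $W_N(\tau)=0$ such that, with $W_0=c$,*

$$W_i'=\mu_i(W_{i-1}-W_i)+\lambda\min\{0,u-pW_i\}-\gamma,\qquad W_i(0)=J(W_i(\tau)).\tag{3}$$

*They satisfy $c\ge W_1\ge\dots\ge W_N$. In particular, $W_i(\tau)$ and $W_i(0)$ lie in $[0,c]$.*

*Proof.* See Appendix A. ∎

Now start a component in state $i$ with clock $t$, under any rule for using USOs. Let $T$ be the time of its first renewal, with $T=\infty$ if there is none before the SO. For $r\le t$, let $C(r)$ be the cost up to $T\wedge r$, excluding the SO. Optional stopping gives

$$W_i(t)+\gamma\,\mathbb E[T\wedge r]\le \mathbb E\big[C(r)+\mathbf 1_{\{T>r\}}W_{X_r}(t-r)\big].\tag{4}$$

Equality holds for the minimizing rule in (3). When $r=t$, the state $X_r$ is the one just before the SO. Since (4) involves only a single life, it can also be applied to lives that arise under the fixed calendar.

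### 4.2 Two operational states

**Theorem 1.** *Let $N=2$ and*

$$x^*=\min\Big\{\frac{\mu_1c}{\mu_1+\mu_2},\ \frac{\mu_1c+\lambda u}{\mu_1+\mu_2+\lambda p}\Big\}.$$

*(a) We have $\gamma\ge g$, with equality if and only if $px^*\le s$. Even a policy that chooses at each renewal whether to defer has cost at least $g$.*

*(b) We have $1.099<\rho_2\le 7/6$.*

*Proof.* Part (b) is proved in Appendix B. For (a), choose the time unit so that $\mu_2=1$. The function

$$H(x)=\mu_1(c-x)+\lambda\min\{0,u-px\}$$

is decreasing and Lipschitz, and $x^*$ is its fixed point. Consider

$$D'=H(D)-D,\qquad D(0)=J(D(\tau)).\tag{5}$$

Over one period the flow contracts distances by a factor of at most $e^{-\tau}$, and $J$ is $1$-Lipschitz. So (5) has a unique solution. Lemma 1 applies to the fixed calendar with

$$g=\frac1\tau\int_0^\tau D(t)\,dt,\qquad F_2(t)=\int_0^t(D(y)-g)\,dy,\qquad F_1=F_2+D.$$

A solution of a scalar autonomous equation is constant or strictly monotone, and $D(0)\le D(\tau)$. Hence $F_2$ is convex. It vanishes at $0$ and at $\tau$, so $F_2(t)\le F_2(\tau)$ for all $t$.

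Use this same $F$ in (2) when deferral is permitted. A deferral at clock $t$ adds $F_2(\tau)-F_2(t)\ge0$ to $Z$. Thus $Z$ remains a submartingale, and every policy costs at least $g$.

If $px^*\le s$, then $J(x^*)=x^*$, so $D\equiv x^*$ and $F_2\equiv0$. The two versions of (1) then coincide, and $\gamma=g$.

Otherwise $D$ is strictly increasing, so $-F_2$ has a positive lower bound on $[\tau/3,2\tau/3]$. Under deferral the clock is set to $\tau$ at least once every $\tau$ time units. Each time, with probability bounded below independently of the policy, a failure occurs before any USO and with the clock in $[\tau/3,2\tau/3]$. The extra increments of $Z$ therefore accumulate at a uniformly positive rate, and $\gamma>g$. ∎

The proof shows that a full period is the worst possible clock value for a new component. Deferral selects that value every time.

### 4.3 Three operational states

**Proposition 1.** *There is an instance with $N=3$, $\lambda=0$ and $p=1$ in which $\gamma<g$.*

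*Proof.* Take $\tau=s=1$, all $\mu_i=\varepsilon$, and $c=2k/\varepsilon$ with $k=21/20$. Solve

$$V_1'=2k+\varepsilon(V_3-V_1),\quad V_2'=\varepsilon(V_1-V_2),\quad V_3'=\varepsilon(V_2-V_3),\quad V(0)=(1,1,0).$$

As $\varepsilon\to0$, uniformly on $[0,1]$,

$$V_1=1+2kt+O(\varepsilon),\quad V_2=1+\varepsilon kt^2+O(\varepsilon^2),\quad V_3=\varepsilon t+\varepsilon^2\Big(\frac{kt^3}3-\frac{t^2}2\Big)+O(\varepsilon^3).$$

Since $k>1$, we have $V_i(1)-V_3(1)>1$ for $i=1,2$ and small $\varepsilon$. Hence $F_i(t)=V_i(t)-tV_3(1)$ solves (1) for the fixed calendar, with $g=V_3(1)$. The optimal policy performs PM in states $1$ and $2$.

Use the same policy under deferral. Starting from state $3$ and clock $1$, the process regenerates at time $L_3\wedge1$. Stopping the fixed-calendar martingale (2) at that time gives

$$g\,\mathbb E[L_3\wedge1]-\mathbb E[\text{cycle cost}]=\mathbb E[F_3(1-L_3);L_3<1].$$

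The density of $L_3$ on $[0,1]$ is $\frac12\varepsilon^3y^2(1+O(\varepsilon))$. So the right side equals

$$\frac{\varepsilon^5}2\int_0^1(1-t)^2\Big(\frac{k(t^3-t)}3-\frac{t^2-t}2\Big)dt+O(\varepsilon^6)=\frac{\varepsilon^5}2\Big(\frac1{40}-\frac k{45}\Big)+O(\varepsilon^6).$$

This is positive for small $\varepsilon$. The renewal-reward theorem gives $\gamma<g$. ∎

## 5 Deferral with many states

**Theorem 2.** *For every $N$, we have $\rho_N\le N/4+4\sqrt N+9$. Moreover,*

$$\lim_{N\to\infty}\frac{\rho_N}{N}=\frac14 .$$

*Proof.* See Appendix C for the upper bound and Appendix D for the lower bound. ∎

The extremal instances have perfect and very cheap PM. Take $\tau=1$. A component installed at time $\delta$ after an SO has less time in which to fail before the next SO. This reduces its risk by a factor of about $e^{-\kappa\delta}$, where $\kappa\approx N-\lambda$. Summed over all components installed in a period, the risk under the fixed calendar is about $1+\lambda/\kappa$ times that of the first component.

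Deferral exposes each of roughly $\lambda$ components per unit time to the full risk. The ratio is about $\lambda\kappa/(\lambda+\kappa)$, which is largest at $\lambda=N/2$. A planner might try to avoid the repeated deferrals by declining USOs. The construction prevents this by adding a short, nearly deterministic initial stage of degradation.

For $x\ge0$, let $\rho^*(x)$ be the supremum of $\gamma/g$ over all $N$ and all instances with $\lambda p\tau=x$.

**Theorem 3.** *We have $\rho^*(0)=2$. For every $x>0$, we have $x-1\le\rho^*(x)\le x+3$.*

*Proof.* See Appendices C and D. ∎

A large price therefore requires both many states and many USOs per period.

## 6 Numerical results

Section 6.3 of the arXiv preprint of Drent et al. reports the costs below, optimized over control limit policies that perform PM in state $1$ at every SO.

| Example | $(\mu_1,\mu_2,\lambda,p,\tau)$ | $(s,u,c)$ | Fixed calendar | Deferral |
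|---|---|---|---|---|
| Wind | $(0.31,0.31,4,0.6,1)$ | $(1000,2000,300000)$ | 8468.87 | 10852.15 |
| Lithography | $(0.31,0.31,4,0.6,1)$ | $(26500,28800,75500)$ | 12840.12 | 851727.53 |
| Artificial | $(1,0.4,4,0.5,4)$ | $(5000,10000,19000)$ | 6458.97 | 6402.44 |

*Wind.* The reported increase of $28\%$ exceeds the bound in Theorem 1(b). As a direct check, consider attempting PM at every opportunity in state $1$ under deferral. Put $k=\mu_1+\lambda p$. Fixing these actions in (3) shows that the cost $\eta$ of this policy solves $\eta=\mu_2\mathbb E[v(Y)]$. Here $Y$ has density proportional to $e^{\mu_2y}$ on $[0,\tau]$, and

$$v(t)=v_\infty-\frac{pv_\infty-s}{1-qe^{-k\tau}}\,e^{-kt},\qquad v_\infty=\frac{\mu_1c+\lambda u-\eta}{k}.$$

This gives $\eta\approx8570$, an increase of about $1.2\%$.

*Lithography.* Here $px^*=22650<s$, so $\gamma=g=\mu_2x^*=11702.5$. The reported deferral cost also exceeds $s/\tau+\lambda u+\mu_1c=165105$, which bounds the cost of every policy.

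*Artificial.* Here $px^*\approx6786>s$, so deferral strictly increases the optimal cost. Both reported values exceed $5428.57$, the cost of never performing PM.

## 7 Conclusion

In the two-state model, the fixed-calendar optimum cannot be improved by deferral, even selective deferral, and compulsory deferral adds at most one sixth to the cost. Neither statement extends to longer degradation chains. The sign of the effect can change with three states, and the worst price grows like $N/4$.

We have not determined the exact value of $\rho_2$. Our large-price constructions use $p=1$, and the growth rate for a fixed $p<1$ remains open. Finally, a charge for each scheduled visit would change the comparison, because deferral reduces the number of visits.

## A Proof of Lemma 2

Replace $\gamma$ in (3) by a parameter $\eta\ge0$. The difference $\Delta$ of two solutions of the differential equations satisfies

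$$\Delta_i'=\mu_i(\Delta_{i-1}-\Delta_i)-k_i(t)\Delta_i,\qquad\Delta_0=0,$$

with $0\le k_i\le\Lambda$. Hence $\|\Delta(\tau)\|_\infty\le\mathbb P(L_N>\tau)\|\Delta(0)\|_\infty$. The map $W(0)\mapsto (J(W_i(\tau)))_i$ is therefore a contraction, and its fixed point depends continuously on $\eta$.

The gaps $V_i=W_{i-1}-W_i$ satisfy $V_1'\ge-\mu_1V_1$. For $i\ge2$ they satisfy $V_i'=\mu_{i-1}V_{i-1}-(\mu_i+\tilde k_i(t))V_i$, with $0\le\tilde k_i\le\Lambda$. So the flow preserves the closed set $\{c\ge w_1\ge\dots\ge w_N\}$. The map $J$ also preserves it, because $J$ is nondecreasing and $J(x)\le x$. The solution of the boundary value problem thus lies in this set.

For $\eta=0$, the flow and $J$ also preserve nonnegativity, so $W_N(\tau)\ge0$. For general $\eta$, dropping the nonpositive minimum and using $W_i(0)\le c$ gives $W_N(\tau)\le c-\eta\,\mathbb E[L_N\wedge\tau]$. Some $\eta\ge0$ therefore has $W_N(\tau)=0$. By Lemma 1, this $\eta$ equals $\gamma$. ∎

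## B Proof of Theorem 1(b)

Keep $\mu_2=1$ and the notation of (5). For the upper bound we may assume that $D$ is strictly increasing, since otherwise $\gamma=g$. Then $D(0)=s+qD(\tau)$.

**Step 1: the deferral solution.** By (3), $W_1'=H(W_1)-\gamma$ and $W_1(0)\le W_1(\tau)$. So $W_1$ is nondecreasing and concave. Also $W_2(0)=W_2(\tau)=0$.

We claim that $W_2\le0$. At a positive maximum $t_0$ of $W_2$, equation (3) would give $W_1(t_0)>\gamma$. At the first zero of $W_2$ after $t_0$ we would then have $W_2'=W_1-\gamma>0$, which is impossible. Consequently $W_2'=W_1-W_2-\gamma$, and

$$\int_0^\tau e^t\,(W_1(t)-\gamma)\,dt=0.\tag{6}$$

If $W_1$ were constant, it would equal $\gamma$ and solve (5), contrary to our assumption. Thus $W_1$ is strictly increasing, and $W_1(\sigma)=\gamma$ for some $\sigma\in(0,\tau)$. Put $z=W_1(0)=s+qW_1(\tau)$. Since $z\ge q\gamma$,

$$0<\gamma-z\le p\gamma.\tag{7}$$

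The function $w=(\gamma-W_1)/(\gamma-z)$ is convex and decreasing, with $w(0)=1$ and $w(\sigma)=0$. Define

$$U=\int_0^\sigma w\,dt,\qquad A=\frac U{1+U},\qquad \beta=\int_0^\sigma e^{t-\tau}w\,dt=-\int_\sigma^\tau e^{t-\tau}w\,dt,$$

where the last equality is (6).

**Step 2: comparison with the fixed calendar.** We prove

$$\tau(\gamma-g)\le(\gamma-z)(A-p\beta).\tag{8}$$

Let $\tilde D'=H(\tilde D)-\tilde D$ with $\tilde D(0)=z$. This solution is increasing. On $[0,\sigma]$ we have $W_1'\le H(W_1)-W_1$, so $\tilde D\ge W_1$ there. Hence $\tilde D$ reaches $\gamma$ at a time $\theta\le\sigma$. Changing variables twice gives

$$\int_0^\theta(\gamma-\tilde D)\,dt=\int_z^\gamma\frac{\gamma-x}{H(x)-x}\,dx=(\gamma-z)\int_0^\sigma\frac{w\,(-w')}{w-w'}\,dt\le(\gamma-z)A.$$

The last step uses $ab/(a+b)\le\alpha^2a+(1-\alpha)^2b$ with $\alpha=1/(1+U)$. On $[\theta,\sigma]$ we have $\tilde D\ge\gamma$.

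On $[\sigma,\tau]$, put

$$\underline D(t)=\gamma+\int_\sigma^te^{y-t}W_1'(y)\,dy\le W_1(t).$$

Then $\underline D'=H(W_1)-\underline D\le H(\underline D)-\underline D$, so $\tilde D\ge\underline D$. Fubini's theorem and integration by parts give

$$\int_\sigma^\tau(\underline D-\gamma)\,dt=W_1(\tau)-\underline D(\tau)=\int_\sigma^\tau(1-e^{y-\tau})W_1'(y)\,dy=(\gamma-z)\beta.$$

We have therefore shown

$$\int_0^\tau(\gamma-\tilde D)\,dt\le(\gamma-z)(A-\beta),\qquad W_1(\tau)-\tilde D(\tau)\le(\gamma-z)\beta.\tag{9}$$

Let $\varepsilon=(z-D(0))^+$. Since $H$ decreases, $\tilde D(t)-D(t)\le\varepsilon e^{-t}$. The boundary conditions and (9) give

$$z-D(0)=q\,(W_1(\tau)-D(\tau))\le q(\gamma-z)\beta+\varepsilon e^{-\tau}.$$

It follows that $\int_0^\tau(\tilde D-D)\,dt\le\varepsilon(1-e^{-\tau})\le q(\gamma-z)\beta$. Adding this to the first inequality in (9) proves (8).

**Step 3: $A\le\tau/4$.** This is trivial for $\tau\ge4$, so let $\tau<4$. Let $Y$ have density proportional to $e^t$ on $[0,\tau]$. By (6) and Jensen's inequality, $\sigma\le\mathbb EY$. Also

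$$\mathbb EY=\frac\tau2+\frac\tau2\coth\frac\tau2-1\le\frac\tau2+\frac{\tau^2}{12}.$$

Convexity of $w$ gives $U\le\sigma/2\le\tau/4+\tau^2/24\le\tau/(4-\tau)$, which is the claim.

**Step 4: $A-\beta\le\tau/7$.** The function $w^+(t)-(1-t/(2U))^+$ has integral zero. By convexity, it is first nonpositive and then nonnegative. Hence $\int_0^\sigma t\,w\,dt\ge2U^2/3$. Jensen's inequality now gives $\beta\ge Be^{-\tau}$, where $B=Ue^{2U/3}$. It suffices to prove $A\le\tau/7+Be^{-\tau}$.

If $7B\le1$, the right side is at least $B(\tau+e^{-\tau})\ge B\ge A$. Otherwise its minimum over $\tau$ is $(1+\ln 7B)/7$. We must then show that

$$\psi(U):=1+\ln(7U)+\frac{2U}3-\frac{7U}{1+U}\ge0\qquad\text{for }U\ge U_0,$$

where $7U_0e^{2U_0/3}=1$. At the endpoint, $\psi(U_0)=1-7U_0/(1+U_0)>0$.

The derivative $\psi'$ has the sign of $2U^3+7U^2-13U+3$. This cubic has one negative root, one root in $(0,1)$ and one in $(1,6/5)$. So the only local minimum of $\psi$ lies in $(1,6/5)$. On that interval $\psi'\ge5/6+2/3-7/4=-1/4$, while $\psi(1)=\ln7-11/6>0.11$. The minimum value exceeds $0.06$.

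**Step 5: the upper bound.** Write $A-p\beta=qA+p(A-\beta)$. Then (7), (8) and Steps 3 and 4 give

$$\frac{\gamma-g}\gamma\le p\Big(\frac q4+\frac p7\Big)=\frac17-\frac{(1-p)(4-3p)}{28}\le\frac17.$$

Thus $\gamma\le7g/6$.

**Step 6: the lower bound.** Take $\mu_1=\mu_2=p=c=1$, $\lambda=0$ and $\tau=7/2$. Equality in (4) gives

$$\gamma\ge\frac{\mathbb P(L_2\le\tau)}{\mathbb E[L_2\wedge\tau]}=\frac{1-4.5e^{-3.5}}{2-5.5e^{-3.5}}>0.47118.$$

As $s\downarrow0$, the solution of (5) tends to $(1-e^{-2t})/2$. So $g\to\frac12-(1-e^{-7})/14<0.42864$, and the ratio eventually exceeds $1.099$. ∎

## C Upper bounds in Theorems 2 and 3

Set $\tau=1$. Give every USO an independent mark with probability $p$, unknown to the planner when deciding, and let an attempt succeed exactly when the USO is marked. The marked USOs form a Poisson process of rate $\Lambda$.

### C.1 The unavoidable risk

Let $P_{ij}(y)$ be the transition function of the unmaintained chain, absorbed at $0$. Define

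$$\Pi_i(t)=c\mu_1\int_0^te^{-\Lambda y}P_{i1}(y)\,dy+e^{-\Lambda t}\sum_{j\ge1}P_{ij}(t)W_j(0).$$

**Lemma 3.** *Let $0<h<1/2$, $M=N/(1-2h)$ and $K=(M-\Lambda)^++1/h$.*

*(i) From state $i$ and clock $t$, every rule has $\mathbb E[C(t)+\mathbf 1_{\{T>t\}}W_{X_t}(0)]\ge\Pi_i(t)$.*

*(ii) $W_i(t)\le\Pi_i(t)+\bar u$.*

*(iii) $\Pi_i(1-h+\delta)\le e^{K\delta}\,\Pi_i(1-h)$ for $0\le\delta\le h$.*

*Proof.* The quantity $\Pi_i(t)$ is the expected failure cost or terminal value incurred before the first marked USO. No rule can avoid it, and all other terms are nonnegative. This proves (i). Attempting PM at every USO incurs this amount, plus the cost of at most $1/p$ attempts on average. So (ii) follows from (4).

For (iii), integrate over the sojourn times and rescale them by $y$. For $1\le j\le i$ this gives

$$P_{ij}(y)=y^{i-j}\mu_{j+1}\cdots\mu_i\int_{x\ge0,\ x_j+\dots+x_i=1}e^{-y\sum_k\mu_kx_k}\,dx.$$

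The integral decreases in $y$. Hence on $[1-2h,1]$ the logarithmic derivative of $e^{-\Lambda y}P_{ij}(y)$ is at most $K_0=(M-\Lambda)^+$. This handles the second term of $\Pi_i$.

Let $\varphi$ be the integrand of the first term. For $t\in[1-h,1]$,

$$\int_0^t\varphi(y)\,dy\ge\varphi(t)\int_0^he^{-K_0x}\,dx\ge\frac{\varphi(t)}{K_0+1/h},$$

because $(1-e^{-x})/x\ge1/(1+x)$. Thus $\Pi_i'\le K\Pi_i$ on $[1-h,1]$. ∎

### C.2 A typical period

Fix $\bar g>g$ and a fixed-calendar policy with cost below $\bar g$. Put $\rho=\gamma/\bar g$. It suffices to bound $\rho$ and let $\bar g\downarrow g$.

For a given period, let $X_0$ be the state just after its opening SO and $X_1$ the state just before its closing SO. Let $C$ be the cost strictly between the two. By (3), the expected cost at an SO, plus the expected value of $W(1)$ just after it, is at least the value of $W(0)$ just before it.

Summing over the first $n$ periods, the expected total cost is at least the sum of the terms $\mathbb E[C+W_{X_1}(0)-W_{X_0}(1)]$, minus $c$. Take $n$ large and choose one of these periods uniformly at random. For this period,

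$$\mathbb EC\le\bar g,\qquad \mathbb E\big[C+W_{X_1}(0)-W_{X_0}(1)\big]\le\bar g.\tag{10}$$

Let $p_f$ be the probability of a failure inside the period, and $p_r$ the probability of any renewal inside it. Each attempt succeeds with probability $p$, so $\mathbb EC$ equals $c$ times the mean number of failures plus $\bar u$ times the mean number of successful attempts. Therefore

$$c\,p_f\le\bar g,\qquad\min\{c,\bar u\}\,p_r\le\bar g.\tag{11}$$

The renewals split the period into lives, whose number has finite mean. We regard the first life as born at time $0$. To a life born at time $\delta$ we apply (4), conditionally on the past, with $t=1$ and some $r\le1-\delta$. The initial term in (4) is $W_{X_0}(1)$ for the first life and $W_N(1)=0$ for the others.

Take $r=1-\delta$ and sum over all lives. Their lengths add up to $1$. The only terminal term is $W_{X_1}(\delta)$, where $\delta$ is the birth time of the last life. It equals $W_{X_1}(0)$ if there was no renewal, and it is at most $c$ in any case. So (10) gives

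$$\gamma\le\bar g+c\,p_r.\tag{12}$$

Using only the first life, with renewal time $T$, gives instead

$$\rho\,\mathbb E[T\wedge1]\le1.\tag{13}$$

If $\lambda=0$, then $p_r=p_f$, and (11) and (12) give $\rho\le2$. This proves $\rho^*(0)\le2$.

For the remaining bounds we may assume $\rho\ge3$, and hence $\Lambda>0$. By (12), $c\ge(\rho-1)\bar g\ge2\bar g$. By (13), $p_r\ge1-1/\rho\ge2/3$. Thus (11) yields

$$p_f\le\frac1{\rho-1},\qquad\bar u\le\frac32\,\bar g.\tag{14}$$

Let $E_1$ be the time of the first marked USO. The event $T<E_1\wedge1$ requires a failure. By lack of memory,

$$\mathbb E[T\wedge1]\ge(1-p_f)\,\mathbb E[E_1\wedge1]\ge\frac{\rho-2}{(\rho-1)(1+\Lambda)}.$$

Together with (13), this gives $\rho\le\Lambda+3$. The upper bounds in Theorem 3 are proved.

### C.3 The bound in terms of $N$

Take $h$, $M$ and $K$ as in Lemma 3. For each life born at a time $\delta<h$, use (4) with $r=h-\delta$. By Lemma 3(ii) and (iii), its terminal value satisfies

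$$W_j(1-h+\delta)\le\bar u+e^{K\delta}\,\Pi_j(1-h).$$

Multiply the inequality for this life by $e^{-K\delta}$, and sum over the lives. Let $B(y)$ be the birth time of the life in progress at time $y$, and put $I=\mathbb E\int_0^he^{-KB(y)}\,dy$. We obtain

$$\mathbb EW_{X_0}(1)+\gamma I\le\mathbb E\big[\text{cost in }(0,h]+\Pi_{X_h}(1-h)\big]+\bar u\,\mathbb Ee^{-KB(h)}.$$

By Lemma 3(i), the first expectation on the right is at most $\mathbb E[C+W_{X_1}(0)]$. Since $B$ is nondecreasing, $\mathbb Ee^{-KB(h)}\le I/h$. Now (10) and (14) give

$$\Big(\rho-\frac3{2h}\Big)I\le1.\tag{15}$$

It remains to bound $I$ from below. Let $B^*(y)$ be the time of the last marked USO in $(0,y]$, or $0$ if there is none. If no failure occurs, then $B\le B^*$. The variable $y-B^*(y)$ is an exponential variable of rate $\Lambda$, capped at $y$. Therefore

$$\mathbb Ee^{-KB^*(y)}=e^{-\Lambda y}+\int_0^y\Lambda e^{-\Lambda x}e^{-K(y-x)}\,dx=\mathbb P(S>y),$$

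where $S$ is the sum of independent exponential variables with rates $\Lambda$ and $K$. It follows that $I\ge\mathbb E[S\wedge h]-hp_f$.

Lack of memory gives $\mathbb E(S-h)^+\le\mathbb ES\cdot\mathbb P(S>h)\le\mathbb ES\cdot\mathbb E[S\wedge h]/h$. Hence $1/\mathbb E[S\wedge h]\le1/\mathbb ES+1/h$. Considering the cases $\Lambda\le M$ and $\Lambda>M$ separately, we also have

$$\frac1{\mathbb ES}=\frac{\Lambda K}{\Lambda+K}\le\min\Big\{\frac{\Lambda+K}4,\,K\Big\}\le\frac M4+\frac1h.$$

Consequently $I\ge(M/4+2/h)^{-1}-h/(\rho-1)$. If $\rho>3/(2h)$, substitute this in (15) and use $\rho-3/(2h)\le\rho-1$. The result is

$$\rho\le\frac3{2h}+(1+h)\Big(\frac N{4(1-2h)}+\frac2h\Big),$$

which holds trivially when $\rho\le3/(2h)$. For $h=1/(2+\sqrt N/2)$, the right side equals $N/4+\frac{13}4\sqrt N+9$. ∎

## D Lower bounds in Theorems 2 and 3

Throughout this appendix, $\tau=p=c=1$. Put

$$\pi_i(t)=\mathbb E\big[e^{-\lambda L_i};\,L_i\le t\big].$$

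This is the probability of failing within time $t$ and before any USO. It is nonincreasing in $i$, nondecreasing in $t$, and zero for $t\le0$. Let $(X_y)$ now denote the unmaintained path started in state $N$, and let $S_k$ be the time of its $k$th jump.

### D.1 A bound valid for every policy

**Lemma 4.** *Let $\lambda>0$, $0<b<1$ and $a,a'>0$. Let $\mathcal E$ be an event determined by the unmaintained path, with $\varepsilon=\mathbb P(\mathcal E^c)<1$. Suppose that on $\mathcal E$:*

- *$\pi_{X_y}(1-y)\ge a$ for all $y\le b$ with $X_y\ge1$;*
- *$\pi_{X_b}(1-b)\ge a'$ if $X_b\ge1$.*

*Then*

$$\frac1\gamma\le\frac{1+(1+2\lambda)\varepsilon}{\lambda a}+\frac1{a'},\qquad g\le\frac{\pi_N(1)+\lambda\int_0^1\pi_N(t)\,dt}{1-\pi_N(1)}+\lambda u+s.$$

*Proof.* Use the minimizing rule of (3), starting from state $N$ and clock $1$. Let $f$ be the probability that this life ends in failure before the SO. Equality in (4) gives $\gamma\,\mathbb E[T\wedge1]\ge f$.

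Let $Y_0=0$, and let $Y_1<Y_2<\cdots$ be the USO times. Let $\nu$ count the indices $k\ge0$ with $Y_k<T$ and $Y_k\le b$. Classify a failure by the last $Y_k$ before it. Since the USOs are independent of $\mathcal E$,

$$f\ge\mathbb E\sum_{k\ge0}\mathbf 1_{\{Y_k<T,\ Y_k\le b\}}\,\pi_{X_{Y_k}}(1-Y_k)\ge a\big(\mathbb E\nu-(1+\lambda)\varepsilon\big).$$

The count $\nu$ is at least the number of USOs in $(0,T\wedge b]$, so $\mathbb E\nu\ge\lambda\,\mathbb E[T\wedge b]$. The term $k=0$ alone gives $f\ge a$. Conditioning at time $b$ gives $f\ge a'(\mathbb P(T>b)-\varepsilon)$. Hence

$$\mathbb E[T\wedge1]\le\mathbb E[T\wedge b]+\mathbb P(T>b)\le\frac f{\lambda a}+\frac f{a'}+\frac{(1+2\lambda)\varepsilon}\lambda.$$

Dividing by $f\ge a$ proves the first bound.

For the second, perform PM at every opportunity under the fixed calendar, and let $V$ be the mean number of failures per period. New components are installed at the opening SO, at USOs and at failures. Therefore $V\le\pi_N(1)+\lambda\int_0^1\pi_N(t)\,dt+V\pi_N(1)$. ∎

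The bound on $\gamma$ does not involve $s$ or $u$. We may thus take $0<s\le u$ so small that $\lambda u+s$ is negligible.

We also use the bound $\mathbb Ee^{x(\xi-1)}\le e^{x^2}$, valid for a standard exponential variable $\xi$ and $|x|\le1/2$. If the first $m$ rates equal $m/\ell$, Chernoff's inequality then gives

$$\mathbb P\Big(\max_{k\le m}|S_k-k\ell/m|>d\Big)\le2m\,e^{-md^2/(4\ell^2)},\qquad0<d\le\ell.\tag{16}$$

### D.2 Instances with price $(1/4-o(1))N$

For large $N$, set

$$m=\lceil\sqrt N\,\rceil,\quad n=N-m,\quad\lambda=\frac n2,\quad b=\frac{4\ln n}n,\quad d=\frac1{n\ln n}.$$

Let $\mu_i=m/b$ for $i>n$, and $\mu_i=1$ for $i\le n$. So $m$ fast states are followed by $n$ slow ones. Put $P_*=e^{-\lambda b}\pi_n(1-b)$. Note that $e^{\lambda b}=n^2$, so $P_*\to0$.

**The fixed calendar.** We have $\pi_n'(t)=t^{n-1}e^{-(\lambda+1)t}/(n-1)!$ for $t>0$. It follows that $\pi_n(t)/t^n$ is nonincreasing, and that

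$$\frac{\pi_n(t)}{\pi_n'(t)}=\int_0^t(1-x/t)^{n-1}e^{(\lambda+1)x}\,dx.$$

The right side increases in $t$, so $\pi_n$ is log-concave. Let $\kappa=\pi_n'(1-b)/\pi_n(1-b)$. After the substitution $x=v/n$, the integrand at $t=1-b$ tends to $e^{-v/2}$ and is at most $e^{-v/4}$ for $n\ge8$. Hence $n/\kappa\to2$.

Log-concavity gives $\pi_n(t)\le\pi_n(1-b)\,e^{\kappa(t-1+b)}$ for all $t$. Therefore

$$\pi_N(t)=\mathbb E\big[e^{-\lambda S_m}\pi_n(t-S_m)\big]\le P_*\,e^{-\kappa(1-t)}\,\mathbb Ee^{(\lambda+\kappa)(b-S_m)}.$$

The last expectation is at most $\exp\{(\lambda+\kappa)^2b^2/m\}=1+o(1)$. Lemma 4 yields

$$g\le(1+o(1))(1+\lambda/\kappa)P_*=(2+o(1))P_*.$$

**Deferral.** Let $\mathcal E$ be the event that $|S_k-kb/m|\le d$ for all $k\le m$. By (16), $\varepsilon\le2m\exp\{-m/(64\ln^4n)\}=o(1/n)$. We claim that on $\mathcal E$, uniformly over $y\le b$ with $X_y\ge1$,

$$\pi_{X_y}(1-y)\ge(1-o(1))\,e^{\lambda y}P_*.\tag{17}$$

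If $X_y\le n$, the left side is at least $\pi_n(1-b)=e^{\lambda b}P_*$.

Otherwise $X_y=N-k$ for some $k<m$. Since $b/m\le d$ for large $N$, we have $y<S_{k+1}\le kb/m+2d$. An independent chain started in $N-k$ reaches state $n$ after a time distributed as $S_{m-k}$. With probability at least $1-\varepsilon$, this time is at most $(m-k)b/m+d\le b-y+3d$. Hence

$$\pi_{N-k}(1-y)\ge(1-\varepsilon)\,e^{-\lambda(b-y+3d)}\,\pi_n(1-b-3d).$$

Because $nd\to0$ and $\pi_n(t)/t^n$ is nonincreasing, (17) follows.

Lemma 4 now applies with $a=(1-o(1))P_*$ and $a'=n^2a$. It gives $\gamma\ge(1-o(1))\lambda P_*$. Thus $\gamma/g\ge(1-o(1))\,n/4$, which completes the proof of Theorem 2. ∎

### D.3 A fixed rate of unscheduled opportunities

Fix $\ell\in(1/2,1)$, take all $\mu_i=N/\ell$, and let $N\to\infty$. Then $L_N\to\ell$ in probability.

First let $\lambda=x>0$. Fix $d>0$ with $\ell+3d<1$, and put $b=\ell+d$. Let $\mathcal E$ be the event that $|S_k-k\ell/N|\le d$ for all $k$. By (16), $\varepsilon\to0$. The argument for (17) allows $a=(1-\varepsilon)e^{-x(\ell+3d)}$. Since $X_b=0$ on $\mathcal E$, we may let $a'\to\infty$. With $s,u\to0$, Lemma 4 gives

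$$\liminf\gamma\ge xe^{-x(\ell+3d)},\qquad\limsup g\le\frac{e^{-x\ell}\,(1+x(1-\ell))}{1-e^{-x\ell}}.$$

Letting $d\downarrow0$ and then $\ell\uparrow1$ gives $\rho^*(x)\ge x(1-e^{-x})\ge x-1$.

Now let $\lambda=0$. Equality in (4) gives $\gamma\ge\mathbb P(L_N\le1)/\mathbb E[L_N\wedge1]$, and this bound tends to $1/\ell$. Under the fixed calendar, perform PM at every SO. Let $\zeta$ be the probability that two independent lifetimes sum to at most $1$. Then $\zeta\to0$, and

$$g\le s+1+\sum_{k\ge2}\zeta^{\lfloor k/2\rfloor}=s+1+o(1).$$

Letting $s\downarrow0$ and $\ell\downarrow1/2$ gives $\rho^*(0)\ge2$. ∎

## References

Barlow, R. E. and Proschan, F. (1964). Comparison of replacement policies, and renewal theory implications. *Annals of Mathematical Statistics* 35, 577–589.

Berg, M. and Epstein, B. (1978). Comparison of age, block, and failure replacement policies. *IEEE Transactions on Reliability* R-27, 25–29.

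Christer, A. H. and Waller, W. M. (1984). Delay time models of industrial inspection maintenance problems. *Journal of the Operational Research Society* 35, 401–406.

de Jonge, B. and Scarf, P. A. (2020). A review on maintenance optimization. *European Journal of Operational Research* 285, 805–824.

Dekker, R. and Dijkstra, M. C. (1992). Opportunity-based age replacement: exponentially distributed times between opportunities. *Naval Research Logistics* 39, 175–190.

Drent, C., Kapodistria, S. and Resing, J. A. C. (2019). Condition based maintenance policies under imperfect maintenance at scheduled and unscheduled opportunities. arXiv:1903.10235.

Kalosi, S., Kapodistria, S. and Resing, J. A. C. (2016). Condition-based maintenance at both scheduled and unscheduled opportunities. arXiv:1607.02299.

Poppe, J., Boute, R. N. and Lambrecht, M. R. (2018). A hybrid condition-based maintenance policy for continuously monitored components with two degradation thresholds. *European Journal of Operational Research* 268, 515–532.

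Zhu, Q., Peng, H., Timmermans, B. and van Houtum, G. J. (2017). A condition-based maintenance model for a single component in a system with scheduled and unscheduled downs. *International Journal of Production Economics* 193, 365–380.
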